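\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ph}{\widehat{\Pi}}
\newcommand{\Rb}{\bar R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Noisy}{\texttt{Noisy}}

\title{Every Node at the Price of One: Nearly Instance-Optimal\\ Private Publishing of Spectral Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering and influence ranking describe each node of a network by its row in the matrix of the top $k$ eigenvectors. Known differentially private approximations of these eigenvectors bound an aggregate error, and require an eigengap of at least about $1/\eps$.

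We study the error at individual nodes, on every symmetric matrix $A$ and for every $k$. Privacy protects a unit change of any one entry of $A$, which includes edge privacy. Let $\Pi$ be the projector on the top $k$ eigenvectors. Let $\omega_r(A)$ be the largest change in an entry of $\Pi$ caused by changing one entry of $A$ by at most $r$. For $\delta\le\eps/20$, every $(\eps,\delta)$-private algorithm errs by $\omega_{\lfloor1/\eps\rfloor}(A)/2$, with constant probability, on $A$ or on one such modification of it, even if it publishes a single entry of its choice. Given a public bound $R\ge\|A\|_2$, our algorithm runs in time polynomial in $n,R,1/\eps,\log(1/\delta)$ and publishes all $n^2$ entries with error
\[
O(L)\cdot\omega_{O(L^6/\eps)}(A),\qquad L=O\big(\log(nR/(\eps\delta))\big).
\]
There is no assumption on the eigengap or the coherence, and no further dependence on $n$ or $k$. Under a stability condition that allows gaps as small as $\mathrm{polylog}/(\eps n)$, we also determine the optimal error explicitly, up to logarithms. For simple graphs of maximum degree $\Delta$ that satisfy this condition and have $\lambda_k\ge10/\eps$, the same rate is optimal for ordinary edge privacy up to a further factor $O((\Delta/\lambda_k)^4)$. We derive per-node guarantees for spectral clustering, eigenvector centrality and principal component centrality.
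\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Many analyses of a social network begin by placing its nodes in $\R^k$. If the columns of $U\in\R^{n\times k}$ are the top eigenvectors of the adjacency matrix $A$, node $j$ is placed at the row $U_j$. Communities are found by comparing rows, and influential nodes are found by ranking weighted lengths of rows. The links behind $U$ are sensitive, so one would like to publish this embedding with differential privacy.

Ahmed, Jin and Liu \cite{AJL} proposed to publish a noisy random projection $AP+Q$. They evaluated it by whether nodes keep their clusters and whether the most influential nodes keep their ranks. Both are questions about individual nodes. Their error bound, however, concerns the Euclidean norm of a whole eigenvector, and it assumes an eigengap of order $\sqrt n$. This leaves a basic question open: on a given network, how accurately can the position of every node be published?

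\subsection{Problem Statement}
The embedding is defined only up to rotation, so we publish its Gram matrix $\Pi=UU^\top$. It determines all lengths and distances in the embedding. We measure the error in the norm $\mx{M}=\max_{i,j}|M_{ij}|$.

A worst-case bound would be uninformative, because some networks have no stable eigenvectors at all. We therefore compare with a benchmark for each input: the amount $\omega_r(A)$ by which an entry of $\Pi$ can move when one entry of $A$ changes by at most $r$. A private algorithm cannot detect a change of size $1/\eps$, so it cannot beat this benchmark even for one entry of $\Pi$. Our goal is to meet it for all entries together.

\subsection{Limitations of Prior Art}
Write $g=\lambda_k-\lambda_{k+1}$ for the eigengap. Adding Gaussian noise to the whole matrix gives eigenspace error about $\sqrt n/(\eps g)$ \cite{DTTZ}. Coherence-based algorithms replace $\sqrt n$ by the square root of a coherence parameter, which is at least one \cite{HR,HP,dON}. These results have two limitations. They are stated in Euclidean or spectral norm, while the entries of $\Pi$ may be as small as $k/n$. They also become vacuous when $g<1/\eps$, although a small gap between two widely spread eigenvectors need not make either of them sensitive.

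Generic methods do adapt to the input \cite{NRS,AD}, but they pay for the dimension of the output. Releasing the entries of $\Pi$ one at a time and composing would give error about $\omega_{n/\eps}(A)$. For general statistics a loss of the square root of the number of outputs is unavoidable \cite{BUV}, so any improvement must use the structure of eigenvectors.

\subsection{Proposed Approach}
We keep the form ``random projection plus noise'', but we project narrow bands of the spectrum, and we let the graph shape the noise. There are three steps.

First, we show that $h(A)^{-1}$ can be published for any positive $1$-Lipschitz function $h$, by sampling Gaussian vectors with this covariance. If its largest diagonal entry $v$ is small, the entrywise error is about $v^2/\eps$. The dimension enters only through logarithms.

Second, we write a smoothed version of $\Pi$ as a signed sum of logarithmically many such matrices. To do so we move the cutoff away from $\lambda_{k+1}$ in doubling steps. At each scale the cutoff is kept on the side of the spectrum whose eigenvectors are less concentrated. The cost of a step is then governed by the \emph{product} of the concentrations on the two sides.

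Third, we show that this same product is a lower bound on $\omega_r(A)$.

\subsection{Validation of Proposed Approach}
Our results are theoretical, and we validate the algorithm by lower bounds. The lower bound that holds on every input allows weighted changes to $A$, including changes on the diagonal. This is the entry privacy model of \cite{HR}. For simple graphs under edge insertions and deletions we prove a separate lower bound, which needs additional hypotheses.

\subsection{Key Contributions}
We make three contributions. First, we give a polynomial-time private algorithm whose entrywise error matches the benchmark on every symmetric matrix of polynomially bounded norm, for every $k$, up to logarithmic factors in the error and in the radius $r$ (Theorems~\ref{thm:dp}--\ref{thm:lb}). To our knowledge no such guarantee was known even for $k=1$.

Second, for inputs that satisfy a stability condition, we find the optimal error explicitly up to logarithms (Theorem~\ref{thm:rate}). It is governed by a quantity that can be smaller than $1/g$ by a factor of order $n$.

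Third, we obtain per-node guarantees for the two applications considered in \cite{AJL} (Section~\ref{sec:app}).

\section{Related Work}

\subsection{Differential Privacy}
We use standard facts on composition and group privacy from \cite{DR}. Adapting noise to the input goes back to smooth sensitivity \cite{NRS} and propose-test-release \cite{DL}, and our tests follow the latter pattern. The local modulus of continuity was developed as a benchmark for instance optimality by Asi and Duchi \cite{AD}.

Publishing Gaussian samples with a stable, data-dependent covariance is also a known technique. See Blocki et al.\ \cite{BBDS}, Eli\'a\v{s} et al.\ \cite{EKKL} and Alabi et al.\ \cite{Al}. Lemma~\ref{lem:gauss} is a version of their privacy calculation.

Our result has a simple linear analogue. A positive semidefinite matrix of linear queries can be answered by the factorization mechanism \cite{ENU} with error governed by its largest diagonal entry. The derivative of $A\mapsto\Pi$ is positive semidefinite, being the Hessian of the convex function $\lambda_1+\dots+\lambda_k$. The difficulty is that this derivative depends on the private input, and may not exist.

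\subsection{Differential Privacy in Social Networks}
The closest results on private eigenvectors are those of Hardt and Roth \cite{HR}, Hardt and Price \cite{HP}, and d'Orsi and Novikov \cite{dON}. The last of these depends only on the gap and on the coherence of the leading vectors. Coherence-adaptive methods have also been developed for the model in which a whole row is private \cite{NEN}.

Another line of work publishes graphs that preserve all cuts or the spectrum. Recent progress includes spectral approximation of sparse graphs \cite{Fan} and cut approximation with nearly linear additive error \cite{El,LM}. These guarantees concern quadratic forms rather than entries of eigenvectors.

Without privacy, entrywise perturbation of eigenvectors is well studied \cite{AFWZ}, as is the identification of the most central nodes of a noisy network \cite{SK}.

\section{Differentially Private Publication of the Embedding by Random Matrices}

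Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put
\[
\Pi=\sum_{a\le k}u_au_a^\top,\qquad \lambda=\lambda_{k+1},\qquad g=\lambda_k-\lambda_{k+1}.
\]
For $f:\R\to\R$ we write $f(A)=\sum_af(\lambda_a)u_au_a^\top$. For a positive function $h$, define
\[
v_h(A)=\max_j\,[h(A)^{-1}]_{jj}.
\]
We assume $1\le k\le n/2$. Larger $k$ reduces to this case, because $I-\Pi$ is the top $(n-k)$ projector of $-A$.

\paragraph{Parameters.} Let $0<\eps\le1$ and $0<\delta<1/2$, and let $R\ge1$ be a public bound on $\|A\|_2$. For a simple graph, $R=n$ is always valid. With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
L=\Big\lceil C_0\log_2\frac{nR}{\eps\delta}\Big\rceil,\qquad s=\frac{L^6}{\eps},\qquad
\eps_0=\frac{\eps}{100L^2},\qquad \delta_0=\frac{\delta}{100L^2},\\
B=\frac{\ln(2/\delta_0)}{\eps_0},\qquad z_0=48B\sqrt L,\qquad z_1=3600Lz_0 .
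\end{gather*}
Then $B=O(L^3/\eps)$, the ratio $s/(Lz_1)$ exceeds any prescribed constant, and $2^L\ge(nRs)^{10}$. Let $\Rb$ be the least power of two with $\Rb\ge R+s$.

The algorithm also accepts a public weight $w:\R\to[0,1]$ that is $(2/\Rb)$-Lipschitz, and it estimates $w(A)\Pi$. The main case is $w\equiv1$.

We write $\Noisy(y,D)$ for $y$ plus noise with density proportional to $e^{-\eps_0|x|/D}$ on $[-BD,BD]$. Two such outputs are $(\eps_0,\delta_0)$-indistinguishable whenever the two values of $y$ differ by at most $D$ \cite{GDGK}. Note that the noise is bounded.

\medskip\noindent\hrule\smallskip
\noindent\textbf{Algorithm 1:} $\texttt{Sample}(h)$, for a positive $1$-Lipschitz function $h$
\begin{enumerate}\itemsep0pt
\item Let $z=\Noisy(1/v_h(A),2)$. If $z<z_0$, return $(0,\infty)$.
\item Let $m=\lfloor(z/(24B))^2\rfloor$. Publish $Y=h(A)^{-1/2}G$, where $G\in\R^{n\times m}$ is a secret standard Gaussian matrix.
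\item Return the estimate $YY^\top/m$ and the error bound $C_1B\sqrt L/z^2$. Here $C_1$ is the absolute constant of Lemma~\ref{lem:sample}.
\end{enumerate}
\hrule\medskip

\paragraph{The ladder.} Given a center $\theta$ and a scale $t$, we use two continuous step functions, each linear between its two levels:
\begin{itemize}\itemsep0pt
\item $f_t^+$ is $0$ below $\theta+t$ and $1$ above $\theta+2t$;
\item $f_t^-$ is $0$ below $\theta-2t$ and $1$ above $\theta-t$.
\end{itemize}
For a power of two $\tau\le\Rb$, the \emph{ladder} is the graph whose vertices are the functions $f_t^\pm$ with $t\in\{2\tau,4\tau,\dots,4\Rb\}$. It has the following edges at scale $t$, whenever both ends exist.
\begin{center}
\begin{tabular}{lll}
edge & difference $\phi$ of its ends & interval $I$\\\hline
upper rail & $f_t^+-f_{2t}^+$ & $[\theta+t,\theta+4t]$\\
lower rail & $f_{2t}^--f_t^-$ & $[\theta-4t,\theta-t]$\\
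rung & $f_t^--f_t^+$ & $[\theta-2t,\theta+2t]$
\end{tabular}
\end{center}
Each $\phi$ takes values in $[0,1]$, is $(1/t)$-Lipschitz, and vanishes outside $I$. For $0<b\le t$ define
\begin{equation}\label{eq:h}
h_0(x)=b+\dist(x,I),\qquad \frac1{h_1(x)}=\frac1{h_0(x)}+\frac{t}{9b^2}\,w(x)\phi(x).
\end{equation}
Both functions are $1$-Lipschitz. Indeed, $h_1=h_0$ outside $I$. On $I$ we have $h_1\le b$, and $1/h_1$ is $b^{-2}$-Lipschitz because $w\phi$ is $(9/t)$-Lipschitz.

A sample with covariance $h_1(A)^{-1}$ has the law of a random projection of the band $(w\phi)(A)^{1/2}$, suitably scaled, plus independent noise with covariance $h_0(A)^{-1}$.

\medskip\noindent\hrule\smallskip
\noindent\textbf{Algorithm 2:} $\Ph=\texttt{Publish}(A,k,w)$
\begin{enumerate}\itemsep0pt
\item \emph{Locate the cutoff.} Start with $t=\Rb$ and $\theta=\Noisy(\lambda,1)$, and repeat the following. Put $h(x)=t+|x-\theta|$. If $\Noisy(1/v_h(A),2)<z_1$, stop. Otherwise \emph{accept} $(\theta,t)$. If $t=2^{-L}$, stop. Otherwise set $\theta\leftarrow\Noisy(\lambda,t/(2B))$ and then $t\leftarrow t/2$.

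Let $(\theta,\tau)$ be the last accepted pair, and form its ladder.
\item \emph{Measure the edges.} For each edge and each $b\in\{t,t/2,\dots,2^{-L}t\}$, let $(\widehat\Sigma_i,e_i)=\texttt{Sample}(h_i)$ for $i=0,1$. Keep the $b$ that minimizes $9b^2(e_0+e_1)/t$, and call this number the \emph{length} of the edge. Estimate $(w\phi)(A)$ by $9b^2(\widehat\Sigma_1-\widehat\Sigma_0)/t$.
\item \emph{Assemble.} Take a shortest path from $f_{2\tau}^+$ to $f^+_{4\Rb}$. Along it, $f_{2\tau}^+-f^+_{4\Rb}$ telescopes into a signed sum of differences $\phi$. Output the same signed sum of the estimates.
\end{enumerate}
\hrule\medskip

The first pair is always accepted, since $1/v_h\ge\min h\geq\Rb\ge z_1+2B$. Since the noise is bounded, $|\theta-\lambda|\le t$ holds throughout Step~1.

\subsection{Theoretical Analysis}
We state the guarantees on privacy and on approximation, and then prove them.

\subsubsection{Theoretical Guarantee on Differential Privacy}
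Let $E_{pq}$ be the symmetric matrix with ones in positions $(p,q)$ and $(q,p)$ and zeros elsewhere. We allow $p=q$.

\begin{defn}\label{def:dp}
Symmetric matrices $A,A'$ are \emph{neighbors} if $A'-A=cE_{pq}$ with $|c|\le1$. An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal A(A)\in D]\le e^\eps\Pr[\mathcal A(A')\in D]+\delta$
for all neighbors and all events $D$. It is \emph{edge private} if this is required only for simple graphs that differ in one edge.
\end{defn}

\begin{thm}\label{thm:dp}
Algorithm 2 is $(\eps,\delta)$-differentially private on all symmetric matrices. In particular, it is edge private.
\end{thm}

\subsubsection{Theoretical Guarantee on Eigenvector Approximation}
Define the benchmark
\[
\omega_r(A)=\max\big\{\mx{\Pi'-\Pi}:\ \Pi'\text{ is a top-$k$ projector of }A+cE_{pq},\ |c|\le r,\ p,q\in[n]\big\}.
\]
If eigenvalues are tied, the upper bounds below hold for any choice of $\Pi$, and in the lower bounds the error is measured against the worst choice.

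\begin{thm}\label{thm:main}
For every symmetric $A$ with $\|A\|_2\le R$, with probability at least $1-1/n$,
\[
\mx{\Ph-w(A)\Pi}=O(L)\cdot\omega_{6s}(A).
\]
The algorithm uses one eigendecomposition and $\mathrm{poly}(n,R,1/\eps,\log(1/\delta))$ further real operations and random draws.
\end{thm}

\begin{thm}\label{thm:lb}
Let $\delta\le\eps/20$ and $r=\lfloor1/\eps\rfloor$. For every $A$ there are a matrix $A'=A+cE_{pq}$ with $|c|\le r$ and a position $(i,j)$ with the following property. Every $(\eps,\delta)$-differentially private estimator of entry $(i,j)$ of the top-$k$ projector has error at least $\omega_r(A)/2$, with probability at least $1/5$, on $A$ or on $A'$.
\end{thm}

Thus Algorithm 2 publishes all entries nearly as well as any algorithm with privacy parameter $\eps/\mathrm{polylog}$ can publish the hardest one.

To make the error explicit, we measure how concentrated the eigenvectors are on each side of the cutoff. For $t>0$ let
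\[
\mu^+(t)=\max_j\sum_{a\le k:\ \lambda_a\le\lambda+t}u_a(j)^2,\qquad
\mu^-(t)=\max_j\sum_{a>k:\ \lambda_a\ge\lambda-t}u_a(j)^2 .
\]
Write $\mu^\vee$ and $\mu^\wedge$ for the larger and the smaller of the two. All four functions are nondecreasing, and $\mu^+(t)=0$ for $t<g$. When $g>0$, put
\[
\kappa=\max_{t\ge g}\frac{\mu^\vee(t)}{t},\qquad J=\max_{t\ge g}\frac{\mu^+(t)\mu^-(t)}{t}.
\]
Clearly $\kappa\le1/g$ and $J\le\kappa\mx{\Pi}$.

\begin{thm}\label{thm:rate}
Assume $\|A\|_2\le R$, $g>0$ and $\kappa\le1/s$. Let $\delta\le\eps/20$ and $r=\lfloor1/\eps\rfloor$.
\begin{enumerate}\itemsep0pt
\item[(i)] With probability at least $1-1/n$, $\mx{\Ph-w(A)\Pi}=O(L^7J/\eps)$.
\item[(ii)] $\omega_r(A)=\Omega(J/\eps)$. Hence, for $w\equiv1$, (i) is optimal up to $O(L^7)$ in the sense of Theorem~\ref{thm:lb}.
\item[(iii)] Suppose that $A$ is the adjacency matrix of a simple graph with maximum degree $\Delta$, and that $\lambda_k\ge10/\eps$. There is a simple graph differing from it in $r$ edges such that every $(\eps,\delta)$-edge private estimator of the projector has entrywise error $\Omega((\lambda_k/\Delta)^4J/\eps)$, with probability at least $1/5$, on one of the two graphs.
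\end{enumerate}
\end{thm}

The quantity $\kappa$ takes the place of $1/g$. Suppose that $\ell$ eigenvalues lie within distance $D$ of $\lambda$, and that their eigenvectors have entries of size at most $\sqrt{c/n}$. Then
\[
\kappa\le\max\{c\ell/(ng),\ 1/D\}.
\]
For $D\ge s$ and constant $c$ and $\ell$, a gap of order $s/n$ is therefore enough. For example, take $k=1$ and two cliques of size $n/2$ joined by a matching with $M$ edges. Then $g=\Theta(M/n)$, whereas $\kappa=\Theta(1/M)$.

\subsubsection{Proof of Theorem~\ref{thm:dp}}
The first lemma shows that a single number, $v_h$, controls every sensitivity that we need.

\begin{lemma}\label{lem:stab}
Let $h$ be positive and $1$-Lipschitz, and let $A,A'$ be neighbors. Write $\Sigma=h(A)^{-1}$ and $v=v_h(A)$, and define $\Sigma',v'$ likewise. Then:
\begin{enumerate}\itemsep0pt
\item[(a)] $M=\Sigma'^{1/2}(\Sigma'^{-1}-\Sigma^{-1})\Sigma^{1/2}$ satisfies $\|M\|_F\le2\sqrt{vv'}$;
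\item[(b)] $|1/v-1/v'|\le2$;
\item[(c)] if $v\le1/2$, then $|\lambda_a'-\lambda_a|\le2v\,h(\lambda_a)$ for every $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E=A'-A=cE_{pq}$. As in the usual proof that Lipschitz functions of matrices are Lipschitz in Frobenius norm, we use the two eigenbases together:
\[
u_a'^\top(h(A')-h(A))u_b=(h(\lambda'_a)-h(\lambda_b))\,u_a'^\top u_b,\qquad
u_a'^\top Eu_b=(\lambda'_a-\lambda_b)\,u_a'^\top u_b .
\]
In these bases each entry of $M$ is therefore bounded in absolute value by that of $\Sigma'^{1/2}E\Sigma^{1/2}$. The latter matrix is a sum of at most two rank-one matrices, each of Frobenius norm at most $\sqrt{vv'}$. This proves (a).

Since $\Sigma-\Sigma'=\Sigma'^{1/2}M\Sigma^{1/2}$, we get $|\Sigma_{jj}-\Sigma'_{jj}|\le2vv'$ for every $j$. Hence $|v-v'|\le2vv'$, which is (b).

Finally, $\|\Sigma^{1/2}E\Sigma^{1/2}\|_2\le2v$, so $A-2vh(A)\preceq A'\preceq A+2vh(A)$. The maps $x\mapsto x\pm2vh(x)$ are nondecreasing, so Weyl's monotonicity principle gives (c).
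\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that $\|M\|_F\le\eta$ and $\eta\sqrt m\le1/(6B)$, where $m\ge1$. Then $m$ independent samples from $\mathcal N(0,\Sigma)$ and $m$ independent samples from $\mathcal N(0,\Sigma')$ are $(\eps_0,\delta_0)$-indistinguishable.
\end{lemma}
\begin{proof}
Let $Z=\Sigma'^{-1/2}\Sigma^{1/2}$ have singular values $\zeta_i$. Then $M=Z-Z^{-\top}$, so $\sum_i(\zeta_i-1/\zeta_i)^2\le\eta^2\le1/4$. The numbers $c_i=\zeta_i^2-1$ thus satisfy $c_i\ge-1/2$ and $\|c\|_2\le2\eta$. Under $\Sigma$, the log-likelihood ratio is distributed as
\[
\tfrac12\sum_{l\le m}\sum_i\big[c_i(\xi_{li}^2-1)+c_i-\ln(1+c_i)\big],
\]
with independent standard Gaussians $\xi_{li}$.

We have $c_i-\ln(1+c_i)\le c_i^2$. Also $\ln\mathbb E e^{y(\xi^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$, which gives the standard $\chi^2$ tail bound \cite{LMa}. With $x=\ln(1/\delta_0)\le\eps_0B$, the ratio is at most
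\[
2m\eta^2+2\eta\sqrt{mx}+2\eta x\le\eps_0
\]
with probability at least $1-\delta_0$. The hypothesis is symmetric in $\Sigma$ and $\Sigma'$, so the same holds in the other direction.
\end{proof}

Algorithm 2 accesses $A$ in at most $100L^2$ steps. Fix neighbors $A,A'$ and a history whose noisy values are all consistent with one of them, say $A$. Other histories occur under neither input. We check that the next step is $(\eps_0,\delta_0)$-indistinguishable.

The first estimate of $\lambda$ has sensitivity $1$, and each release of $1/v_h$ has sensitivity $2$ by Lemma~\ref{lem:stab}(b).

After $(\theta,t)$ is accepted, we have $v_h(A)\le2/z_1$ and $h(\lambda)\le2t$. By Lemma~\ref{lem:stab}(c), $\lambda$ changes by at most $8t/z_1\le t/(2B)$, as the next step requires.

In Step~2 of \texttt{Sample}, both $1/v$ and $1/v'$ are at least $z-2B-2\ge z/2$. So Lemma~\ref{lem:gauss} applies with $\eta=4/z$.

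Adaptive composition completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
Call $\rho>0$ \emph{admissible} if, for all $t>0$ with $t\ge g$,
\begin{equation}\label{eq:adm}
\mu^\vee(t)\le\rho+t/s\qquad\text{and}\qquad \mu^+(t)\mu^-(t)\le\rho\,(\rho+t/s).
\end{equation}
We first show that $6\omega_{6s}(A)$ is admissible. We then show that the error is $O(L\rho)$ for every admissible $\rho$.

\begin{lemma}\label{lem:growth}
Let $r>0$ and $\omega=\omega_r(A)$. For every $t>0$ with $t\ge g$,
\[
\mu^+(t)\mu^-(t)\le16\,\omega\,(\omega+2t/r),\qquad \mu^\vee(t)\le5\omega+6t/r .
\]
In particular, $6\omega_{6s}(A)$ is admissible.
\end{lemma}
\begin{proof}
Let $E$ be symmetric, let $\Pi'$ be a top-$k$ projector of $A+E$, and let $X$ be any orthogonal projector of rank $k$. Ky Fan's maximum principle gives $\ip{A+E}{X}\le\ip{A+E}{\Pi'}$ and $\ip{A}{\Pi'}\le\ip A\Pi$. Hence
\begin{equation}\label{eq:fan}
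\ip{E}{X-\Pi}\le\ip{A}{\Pi-X}+\ip{E}{\Pi'-\Pi}.
\end{equation}
Taking $E=\pm rE_{pq}$ at the largest entry of $X-\Pi$, we obtain
\begin{equation}\label{eq:growth}
\mx{X-\Pi}\le\omega+\ip{A}{\Pi-X}/r .
\end{equation}

Let $P^\pm$ be the projectors on the eigenvectors counted in $\mu^\pm(t)$. Both are nonzero. Put $\alpha^2=\mu^+(t)=P^+_{ii}$ and $\beta^2=\mu^-(t)=P^-_{jj}$ for maximizing nodes $i,j$, and let
\[
x=P^+e_i/\alpha,\qquad y=P^-e_j/\beta .
\]
These are orthogonal unit vectors, with $\|x\|_\infty=x_i=\alpha$ and $\|y\|_\infty=y_j=\beta$.

Let $X_\varphi$ be obtained from $\Pi$ by replacing the direction $x$ with $x\cos\varphi+y\sin\varphi$. With $S=xy^\top+yx^\top$ and $V=yy^\top-xx^\top$,
\begin{equation}\label{eq:rot}
X_\varphi-\Pi=S\sin\varphi\cos\varphi+V\sin^2\varphi,\qquad \ip{A}{\Pi-X_\varphi}\le2t\sin^2\varphi .
\end{equation}
We have $\mx S\ge\alpha\beta/2$: use $S_{ii}$ if $|y_i|\ge\beta/4$, and $S_{ij}$ otherwise. Applying \eqref{eq:growth} to $\varphi$ and $-\varphi$ gives
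\[
\tfrac12\alpha\beta\,|\sin\varphi\cos\varphi|\le\omega+(2t/r)\sin^2\varphi .
\]
For $p,q,\omega\ge0$, dividing by $\cos^2\varphi$ and taking the discriminant in $\tan\varphi$ shows that
\begin{equation}\label{eq:disc}
p\sin\varphi\cos\varphi\le\omega+q\sin^2\varphi\ \text{ on }[0,\pi/2]\quad\Longrightarrow\quad p^2\le4\omega(\omega+q).
\end{equation}
This proves the first inequality, and it implies $\alpha\beta\le4\omega+4t/r$.

Taking $\varphi=\pi/2$ gives $|\alpha^2-\beta^2|\le\mx V\le\omega+2t/r$. The second inequality follows, since $\max(\alpha^2,\beta^2)\le\alpha\beta+|\alpha^2-\beta^2|$.
\end{proof}

Now fix an admissible $\rho$ and put $T=\max(s\rho,g)$. At $t=2R$ we have $\mu^+\ge1/n$ and $\mu^-\ge1/2$, so \eqref{eq:adm} forces $\rho\ge1/(6nR)$.

The \emph{mass} of a set of eigenvalues is the maximum over $j$ of the sum of $u_a(j)^2$ over the set. The eigenvalues within distance $d$ of $\lambda$ have mass at most $\mu^+(d)+\mu^-(d)$.

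\begin{lemma}\label{lem:locate}
The pair $(\theta,\tau)$ found in Step 1 satisfies $\tau<T/16$. Moreover, for all $d\ge\tau$,
\begin{equation}\label{eq:loc}
\frac{\mu^\vee(d)}{d}\le\frac6{z_1},\qquad \frac{\mu^+(d)\mu^-(d)}{d}\le\frac{12\rho}{z_1}.
\end{equation}
\end{lemma}
\begin{proof}
Consider a test at a scale $t\ge T/32$. Its function satisfies $h(x)\ge\max(t,|x-\lambda|)$. By \eqref{eq:adm}, for $d\ge T$ the mass within distance $d$ of $\lambda$ is at most $4d/s$. Eigenvalues within distance $T$ thus contribute at most $128/s$ to $v_h$. Each of the $O(L)$ nonempty shells $d/2<|x-\lambda|\le d$, with $d=2T,4T,\dots$, contributes at most $8/s$. So $v_h=O(L/s)$ and the test accepts. Hence either $\tau/2<T/32$, or $\tau=2^{-L}<T/16$.

The last accepted function has $v_h\le2/z_1$. For $d\ge\tau$ it is at most $3d$ within distance $d$ of $\lambda$. This gives the first inequality in \eqref{eq:loc}.

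For the second, there are three cases. If $d<g$, then $\mu^+(d)=0$. If $d\ge T$, then \eqref{eq:adm} gives the bound $2\rho/s$. If $g\le d<s\rho$, then $\mu^\wedge(d)\le2\rho$ by \eqref{eq:adm}, and we multiply by the first inequality.
\end{proof}

\begin{lemma}\label{lem:sample}
For a suitable absolute constant $C_1$, the estimate of $\texttt{Sample}(h)$ differs from $h(A)^{-1}$, in every entry, by at most the returned error bound, except with probability $2n^2e^{-L}$. If $v_h\le1/(2z_0)$, then the returned bound is always $O(B\sqrt L\,v_h^2)$.
\end{lemma}
\begin{proof}
If $z\ge z_0$, then $v_h\le2/z$, $m\ge L$ and $m=\Theta(z^2/B^2)$. Each entry of $YY^\top/m-h(A)^{-1}$ is an average of $m$ independent centered variables of subexponential norm $O(v_h)$. By Bernstein's inequality it is $O(v_h\sqrt{L/m})=O(B\sqrt L/z^2)$, except with probability $2e^{-L}$.

If $v_h\le1/(2z_0)$, then $z\ge1/(2v_h)\ge z_0$, which gives the second claim.
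\end{proof}

\begin{lemma}\label{lem:edge}
Consider an edge of the ladder at scale $t$, with interval $I$. Suppose that the eigenvalues at distance less than $t/2$ from $I$ have mass at most $\bar\mu$, where $\bar\mu\le2\mu^\vee(8t)$. Let $\kappa_t=\sup_{d\ge8t}\mu^\vee(d)/d$. Then the length of the edge is $O(z_1\bar\mu\kappa_t+\rho)$.
\end{lemma}
\begin{proof}
Since $|\theta-\lambda|\le\tau\le t/2$, we have $I\subseteq[\lambda-4.5t,\lambda+4.5t]$. First consider the eigenvalues at distance at least $t/2$ from $I$, where $1/h_1(x)\le1/\dist(x,I)$. Those within $16t$ of $\lambda$ contribute at most $64\kappa_t$ to $v_{h_1}$. A shell $d/2<|x-\lambda|\le d$ with $d=32t,64t,\dots$ is at distance at least $d/4$ from $I$, and contributes at most $8\kappa_t$. There are at most $2L+2$ nonempty shells, so the total is at most $\bar\kappa=100L\kappa_t$.

On the remaining eigenvalues $1/h_1\le2t/b^2$. Therefore
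\[
v_{h_0}\le v_{h_1}\le2\bar\mu t/b^2+\bar\kappa .
\]
Take the smallest available $b$ with $b^2\ge\bar\mu t/\bar\kappa$. It exists because $\bar\mu\le16t\kappa_t\le\bar\kappa t$, and it satisfies $b^2/t\le4\bar\mu/\bar\kappa+4^{-L}t$. For this $b$, \eqref{eq:loc} gives
\[
v_{h_1}\le3\bar\kappa\le1800L/z_1=1/(2z_0).
\]
By Lemma~\ref{lem:sample}, the length is
\[
O\big(B\sqrt L\,\bar\kappa^2b^2/t\big)=O\big(B\sqrt L\,(\bar\mu\bar\kappa+2^{-L})\big).
\]
Finally, $z_1=\Theta(BL^{3/2})$ and $B\sqrt L\,2^{-L}\le\rho$.
\end{proof}

\paragraph{A short path.} Let $\sigma(t)\in\{+,-\}$ be the side with the smaller value of $\mu^\pm(8t)$, with ties going to $+$. Start at $f_{2\tau}^+$. At each scale $t<4\Rb$, cross the rung if necessary to reach side $\sigma(t)$, and then climb the rail on that side. At scale $4\Rb$, cross to the upper side if necessary.

We claim that Lemma~\ref{lem:edge} applies to every edge of this path with $\bar\mu\kappa_t=O(\rho/z_1)$. This holds whenever we may take $\bar\mu=2\mu^\wedge(8t)$, because monotonicity and \eqref{eq:loc} give
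\[
\mu^\wedge(8t)\,\kappa_t\le\sup_{d\ge8t}\frac{\mu^+(d)\mu^-(d)}{d}\le\frac{12\rho}{z_1}.
\]
There are four kinds of edges.
\begin{itemize}
\item \emph{A rail at scale $t$.} The points at distance less than $t/2$ from $I$ lie strictly on side $\sigma(t)$ of $\lambda$, and within $5t$ of it. Their mass is at most $\mu^{\sigma(t)}(8t)=\mu^\wedge(8t)$.
\item \emph{A rung at an intermediate scale $t$.} Here $\sigma(t/2)\ne\sigma(t)$, and the relevant points lie within $4t$ of $\lambda$. By the choice of the two sides,
\[
\mu^{\sigma(t/2)}(4t)\le\mu^{\sigma(t)}(4t)\le\mu^{\sigma(t)}(8t)=\mu^\wedge(8t).
\]
So the mass is at most $2\mu^\wedge(8t)$.
\item \emph{The rung at scale $4\Rb$.} It is used only if $\sigma(2\Rb)=-$. At these scales $\mu^\pm$ count the whole spectrum, so $\mu^\wedge(8t)=\mu^-(8t)\ge1/2$. The mass is at most $1\le2\mu^\wedge(8t)$.
\item \emph{The rung at scale $2\tau$.} It is used only if $\mu^+(16\tau)>0$. Then $g\le16\tau<T$, so $T=s\rho$, and \eqref{eq:adm} gives $\mu^\vee(16\tau)\le2\rho$. Take $\bar\mu=2\mu^\vee(16\tau)\le4\rho$, and use $\kappa_t\le6/z_1$.
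\end{itemize}
The path has $O(L)$ edges, each of length $O(\rho)$. So the shortest path has length $O(L\rho)$.

\paragraph{The total error.} With probability at least $1-1/n$, all error bounds returned by \texttt{Sample} are valid. By \eqref{eq:h}, the error on each edge is then at most its length. Also $f^+_{4\Rb}(A)=0$, because $\lambda_1-\theta\le2R+\tau\le3\Rb$. Hence
\[
\mx{\Ph-(wf_{2\tau}^+)(A)}=O(L\rho).
\]
The function $f^+_{2\tau}$ is $0$ up to $\lambda$ and $1$ above $\lambda+5\tau$. So $w(A)\Pi-(wf^+_{2\tau})(A)$ is positive semidefinite, with diagonal entries at most $\mu^+(5\tau)$. If $5\tau<g$, this bound is zero. Otherwise $g\le5\tau<T=s\rho$, and it is at most $2\rho$. We conclude that, for every admissible $\rho$,
\begin{equation}\label{eq:final}
\mx{\Ph-w(A)\Pi}=O(L\rho).
\end{equation}
Lemma~\ref{lem:growth} now gives the error bound of the theorem.

For the running time, every function $h$ that is used is $O(\Rb)$ on the spectrum. So $1/v_h=O(\Rb)$, and each of the $O(L^2)$ calls to \texttt{Sample} has $m=O(\Rb^2)$. \qed

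\subsubsection{Proof of Theorem~\ref{thm:lb}}
This is the standard two-point argument. Choose $A'$ and $(i,j)$ attaining $\omega_r(A)$. The sets of answers with error less than $\omega_r(A)/2$ on $A$ and on $A'$ are disjoint. The two inputs are joined by $r$ neighbor steps. If both failure probabilities are at most $p$, group privacy gives
\[
1-p\le e^{r\eps}(p+r\delta)\le e\,(p+1/20).
\]
Hence $p>1/5$. \qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}
(i) Since $\kappa\le1/s$, the value $\rho=sJ$ is admissible. Apply \eqref{eq:final}.

(ii) Choose $t$ attaining $J$, and use the notation of Lemma~\ref{lem:growth}. Thus $\alpha^2\beta^2=Jt$, and $\alpha^2,\beta^2\le t/s\le t/r$. In particular $rJ\le t/r$. If $\omega\le t/r$, the lemma gives $Jt\le48\omega t/r$. Otherwise $\omega>t/r\ge rJ$. In both cases $\omega\ge rJ/48$, and $r\ge1/(2\eps)$.

(iii) Keep this notation, and put $\psi=\lambda_k/(2\Delta)\le1/2$. We first find $2r$ pairs of distinct nodes on which $|S_{pq}|\ge\psi^2\alpha\beta$.

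We have $(Ax)_i=(AP^+)_{ii}/\alpha\ge\lambda_k\alpha$, and all entries of $x$ are at most $\alpha$. So at least $\lambda_k/2\ge5r$ neighbors $p$ of $i$ have $x_p\ge\psi\alpha$. At least $4r$ of them differ from $j$. If $2r$ of these satisfy $|S_{pj}|\ge x_p\beta/2$, we have the required pairs.

Otherwise, at least $2r+1$ of them satisfy
\[
x_jy_p=S_{pj}-x_p\beta<-x_p\beta/2 .
\]
For these nodes the numbers $y_p$ have a common sign, and $|y_p|\ge\psi\beta/2$. Every pair among them has $|S_{pq}|\ge\psi^2\alpha\beta$, and there are at least $2r$ such pairs.

Flipping the pair $\{p,q\}$ adds $(1-2A_{pq})E_{pq}$ to $A$. Choose $r$ of the pairs on which $(1-2A_{pq})S_{pq}$ has a common sign, and let $E$ flip them. Let $\Pi'$ be a top-$k$ projector of the simple graph $A+E$, and put $\omega=\mx{\Pi'-\Pi}$.

Use \eqref{eq:fan} and \eqref{eq:rot}, with $\varphi$ of that common sign and $|\varphi|\le\pi/2$. Since $\mx V\le\alpha^2+\beta^2\le2t/r$, we get
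\[
2r\Big(\psi^2\alpha\beta\,|\sin\varphi\cos\varphi|-\frac{2t}{r}\sin^2\varphi\Big)\le2t\sin^2\varphi+2r\omega .
\]
By \eqref{eq:disc}, $\psi^4Jt\le4\omega(\omega+3t/r)$. The two cases in (ii) now give $\omega\ge\psi^4rJ/16$. The argument for Theorem~\ref{thm:lb}, applied to these two graphs, completes the proof. \qed

\section{Application Results}\label{sec:app}
We return to the two tasks of \cite{AJL}. All statements assume $\|A\|_2\le R$ and hold with probability at least $1-1/n$.

\subsection{Spectral Clustering}
Run Algorithm 2 with $w\equiv1$, and let $e=O(L)\,\omega_{6s}(A)$ be its error bound. Since
\[
\|U_i-U_j\|^2=\Pi_{ii}+\Pi_{jj}-2\Pi_{ij},
\]
every squared distance in the embedding is published with error at most $4e$. This gives the following.

\begin{corollary}
Suppose that the nodes form $q$ clusters, and that every squared distance between clusters exceeds every squared distance within a cluster by more than $8e$. Then single linkage on the published squared distances, stopped at $q$ clusters, places every node correctly.
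\end{corollary}

\subsection{Influential Node Analysis}
For $k=1$, the top eigenvector $u=u_1$ gives the eigenvector centrality of each node. Define $\omega'_r(A)$ like $\omega_r(A)$, but with the distance $\min_\pm\|u'\pm u\|_\infty$ between top eigenvectors. The proof of Theorem~\ref{thm:lb} shows that $\omega'_{\lfloor1/\eps\rfloor}(A)/2$ is a lower bound for estimating $u$ in this distance.

\begin{corollary}\label{cor:evc}
From $\Ph$ one can compute a vector $\widehat u$ with
\[
\min_\pm\|\widehat u\pm u\|_\infty=O(L)\cdot\omega'_{6s}(A).
\]
Under the hypotheses of Theorem~\ref{thm:rate}, this error is also $O(L^7\kappa\|u\|_\infty/\eps)$.
\end{corollary}
\begin{proof}
Let $e=\mx{\Ph-\Pi}$ and $\alpha=\|u\|_\infty$. Choose $i$ maximizing $\Ph_{ii}$, and put $\widehat\alpha=\max(\Ph_{ii},0)^{1/2}$, so that $|\widehat\alpha^2-\alpha^2|\le e$. Let $\widehat u$ be column $i$ of $\Ph/\widehat\alpha$, with entries clipped to $[-\widehat\alpha,\widehat\alpha]$. If $\widehat\alpha=0$, let $\widehat u=0$.

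If $e>\alpha^2/4$, the error is at most $\alpha+\widehat\alpha=O(\sqrt e)$. Otherwise $\widehat\alpha\ge\alpha/2$. Choose the sign of $u$ with $u(i)\ge0$. Then $|u(i)-\widehat\alpha|\le2e/\alpha$, so $|\Ph_{ji}/\widehat\alpha-u(j)|\le6e/\alpha$ for every $j$. Clipping adds at most $e/\alpha$. In both cases the error is $O(\min(\sqrt e,e/\alpha))$.

Now $\omega_{6s}\le2\alpha\omega'_{6s}+(\omega'_{6s})^2$. Use the bound $e/\alpha$ if $\omega'_{6s}\le\alpha$, and the bound $\sqrt e$ otherwise. The last claim follows from $J\le\kappa\alpha^2$.
\end{proof}

Multiplying the second bound by $\sqrt n$ gives Euclidean error $O(L^7\kappa\sqrt n\|u\|_\infty/\eps)$. Up to logarithms, this is the coherence bound of \cite{HR,dON} with $1/g$ replaced by $\kappa\le1/g$.

The ranking used in \cite{AJL} is principal component centrality, defined by
\[
C_k(j)^2=\sum_{a\le k}\lambda_a^2u_a(j)^2 .
\]
This is the diagonal of $\Rb^2w(A)\Pi$ for the weight $w(x)=\min(x^2/\Rb^2,1)$. Theorem~\ref{thm:main} therefore gives the following.

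\begin{corollary}
For $k\le n/2$, all scores $C_k(j)^2$ can be published privately with error $e=O(L(R+s)^2)\,\omega_{6s}(A)$. For every $\ell$, the published top $\ell$ contains each node whose true score exceeds the $(\ell+1)$-st largest true score by more than $2e$.
\end{corollary}

We do not claim that this last bound is instance-optimal for the scores themselves.

\section{Conclusion}
For a symmetric matrix of polynomially bounded norm, the whole spectral embedding can be published privately at nearly the accuracy available for its single most sensitive entry. No eigengap or incoherence is needed. For stable inputs the optimal error is $J/\eps$ up to logarithms, so it is determined by how concentrated the eigenvectors are on the two sides of the cutoff.

Two limitations remain. Optimality on every input is proved for entry privacy. For simple graphs under edge privacy it is proved only under the hypotheses of Theorem~\ref{thm:rate}(iii), with the loss stated there. In addition, the algorithm uses a full eigendecomposition, outputs a dense matrix and carries large logarithmic factors. Reaching the same accuracy at the scale of the networks studied in \cite{AJL} is open.

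\end{document}
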